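# Proving the hardness of biclustering by incidence matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bicluster in a matrix of symbols is a choice of rows and columns on which all the chosen rows agree. Lonardi, Szpankowski and Yang showed that deciding whether a matrix has a bicluster of at least a given area is **NP**-complete. Their argument relies on the hardness of the maximum edge biclique problem and on an alphabet that grows with the input. We give a short direct reduction from CLIQUE, which works for every fixed alphabet with at least two symbols. The matrix is the ordinary incidence matrix of a graph, and the analysis consists of maximizing one cubic. The hardness of the biclique problem follows as a corollary. Separately, we show that their bound on the number of columns of a bicluster in a random matrix needs a correction, and we supply one.

## 1 Introduction

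Biclustering looks for a group of vectors that agree on a group of coordinates, when neither group is known in advance. In discretized gene expression data, for example, a bicluster is a set of genes that pass through the same states under a set of conditions. Lonardi *et al.* [4] measure a bicluster by its area. The theorem announced in their abstract, and the reason for their randomized approach, is that the largest bicluster problem is **NP**-complete [4, Theorem 1]. This is the theorem that we reprove.

The existing proof has two stages. Peeters [6] shows that finding a biclique with the most edges in a bipartite graph is **NP**-hard. Lonardi *et al.* then turn bicliques into biclusters by writing a fresh symbol in place of each zero of the adjacency matrix. This second stage needs some extra care, because a single full row is still a bicluster after the substitution. Recently, Manurangsi [5, Appendix B] gave another proof of the first stage, for a stronger promise problem. He reduces from 3SAT through a graph of assignments to pairs of variables.

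The closest work to ours is that of Peeters. Like Johnson [2] before him, he encodes cliques by joining each vertex of a graph to the edges that do not contain it, and we borrow this encoding. Peeters looks for a clique on half of the vertices. He adds a block of auxiliary vertices to the bipartite graph so that the optimum falls at one half, and he excludes larger and smaller selections by separate estimates.

Our observation is that the optimum does not have to be moved. With no auxiliary block it falls at two thirds, and the trivial bound of $\binom{s}{2}$ edges on $s$ vertices locates it. The second stage is also unnecessary. A column of an incidence matrix has only two ones, so on three or more rows it can be constant only by being zero. The resulting proof uses a binary alphabet, and the only result it assumes is the **NP**-completeness of CLIQUE [3].

Section 2 defines the problem, and Section 3 contains the whole proof. Section 4, which is independent of it, gives a counterexample to the probabilistic bound in [4, Theorem 2] and a corrected statement. We do not treat the algorithm of [4] or its Theorem 3.

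## 2 Notations and problem definition

We follow the notation of [4]. Let $X\in\Sigma^{n\times m}$ be a matrix over an alphabet $\Sigma$. For a set $R$ of rows and a set $C$ of columns, $X_{(R,C)}$ is the submatrix that they induce. A column is *clean* with respect to $R$ if its entries in the rows of $R$ are all equal. The pair $(R,C)$ is a *bicluster* if every column of $C$ is clean with respect to $R$. Its *area* is $f_3(X_{(R,C)})=|R|\,|C|$.

LARGEST BICLUSTER($f_3$) problem, decision version
**Instance:** A matrix $X\in\Sigma^{n\times m}$ and a positive integer $K$.
**Question:** Does $X$ have a bicluster of area at least $K$?

All graphs are simple. Our starting point is the following problem, which Karp [3] proved to be **NP**-complete.

CLIQUE problem
**Instance:** A graph $G_0$ on $k$ vertices and an integer $q$ with $1\le q\le k$.
**Question:** Does $G_0$ have $q$ pairwise adjacent vertices?

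The *incidence matrix* of a graph $G=(V,E)$ has a row for each vertex $v$ and a column for each edge $e$. The entry $X_{[v,e]}$ is $1$ if $v$ is an endpoint of $e$, and $0$ otherwise.

**Example 1** *The graph on $\{1,\dots,6\}$ with edges $12,13,14,23,24,34,45,46$ has incidence matrix*

$$X=\begin{pmatrix}
1&1&1&0&0&0&0&0\\
1&0&0&1&1&0&0&0\\
0&1&0&1&0&1&0&0\\
0&0&1&0&1&1&1&1\\
\mathbf 0&\mathbf 0&\mathbf 0&\mathbf 0&\mathbf 0&\mathbf 0&1&0\\
\mathbf 0&\mathbf 0&\mathbf 0&\mathbf 0&\mathbf 0&\mathbf 0&0&1
\end{pmatrix}.$$

*The two vertices outside the clique $\{1,2,3,4\}$ and the six edges inside it form a bicluster of area $12$.*

## 3 Direct reduction

As the example suggests, a clique on $s$ of the $n$ vertices gives a bicluster of area $(n-s)\binom{s}{2}$. When $n=3k$, this quantity is largest at $s=2k$, so we ask for a clique of that size. Prescribing the clique size as a fraction of the number of vertices is standard (see [1, GT19]), and we include the padding that achieves it.

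**Theorem 1** *The decision version of* LARGEST BICLUSTER($f_3$) *is **NP**-complete, even when $\Sigma=\{0,1\}$ and every column has exactly two ones.*

**Proof** A pair $(R,C)$ can be checked in polynomial time, so the problem is in **NP** over any alphabet.

Let $(G_0,q)$ be an instance of CLIQUE with $k$ vertices. Adding isolated vertices if necessary, assume that $k\ge5$. Add $2k-q$ vertices adjacent to each other and to all of $G_0$, and then add $q$ isolated vertices. The resulting graph $G=(V,E)$ has $3k$ vertices, and it has a clique of size $2k$ if and only if $G_0$ has one of size $q$.

Let $X$ be the incidence matrix of $G$, and put

$$g(s)=(3k-s)\binom{s}{2},\qquad K=g(2k)=k^2(2k-1).$$

The instance $(X,K)$ is computable in polynomial time. We have $g(0)=g(1)=0$, and the difference

$$g(s+1)-g(s)=\tfrac12\,s\,(6k-3s-1)$$

is positive for $1\le s<2k$ and negative for $s\ge2k$. Hence $g(s)\le K$ for all integers $0\le s\le 3k$, with equality only at $s=2k$.

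If $G$ has a clique of size $2k$, then the vertices outside it and the edges inside it induce a submatrix of zeros of area $K$.

Conversely, let $(R,C)$ be a bicluster of area at least $K$. Then $|R|\ge3$, because two rows contain only $2|E|<9k^2\le K$ entries. Each column has just two ones, so every column of $C$ is zero on $R$. In other words, every edge of $C$ lies inside $S=V\setminus R$. Therefore

$$K\le |R|\,|C|\le(3k-|S|)\binom{|S|}{2}=g(|S|)\le K.$$

Equality holds throughout, so $|S|=2k$ and $|C|=\binom{2k}{2}$. Thus $S$ is a clique of size $2k$. □

A binary matrix is also a matrix over any larger alphabet. Theorem 1 therefore covers every fixed alphabet with at least two symbols, as well as the setting of [4], where the alphabet is part of the input. It also yields the theorem on which the earlier proof depended.

**Corollary 1** (Peeters [6]) *Given a bipartite graph and an integer $K$, it is **NP**-complete to decide whether the graph has a biclique with at least $K$ edges.*

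**Proof** Membership in **NP** is clear. For the matrix above, join $v\in V$ to $e\in E$ when $X_{[v,e]}=0$. The bicliques of this graph are the submatrices of zeros. Each of these is a bicluster, and we saw that every bicluster of area at least $K$ consists of zeros. □

## 4 Statistical analysis

We next consider a matrix whose entries are independent, with symbol probabilities $p_1,\dots,p_a$. Let $\mathbf C$ be the largest number of columns of a bicluster with exactly $r$ rows. Write

$$P=p_1^r+\dots+p_a^r,\qquad \sigma^2=mP(1-P),\qquad C_{\max}=mP+\sigma\sqrt{2F}.$$

Here $F=r\log n$ when $r=o(n)$, and $F=nH(\alpha)$ when $r=\alpha n$ for a fixed $0<\alpha<1$, with $H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. Logarithms are natural unless a base is shown. In both cases $\binom nr\le e^F$, and $F\to\infty$ as $n\to\infty$.

Theorem 2 of [4] asserts that $\mathbf C\le C_{\max}$ with high probability. In this generality the assertion is false.

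**Example 2** *Take the uniform binary source, $m=n$ and $r=\lfloor\sqrt n\rfloor$. On the first $l=\lfloor\frac12\log_2 n\rfloor$ columns the rows read at most $\sqrt n$ different strings, so some string occurs in at least $r$ rows. Hence $\mathbf C\ge l\to\infty$ for every matrix. However, $P=2^{1-r}$, so $C_{\max}\to0$. Similarly, for even $n=m$ and $r=n/2$, we always have $\mathbf C\ge1$, while $C_{\max}\to0$.*

The proof in [4] replaces a binomial tail by a normal tail, which is not valid that far from the mean. The bound becomes correct with either an additional term or an additional hypothesis.

**Theorem 2** *Assume that $0<P<1$. As $n\to\infty$, the following hold with probability $1-O(1/\sqrt F)$.*

- *For arbitrary $m$, we have $\mathbf C\le C_{\max}+3F$.*
- *If $F^3=O(\sigma^2)$, we have $\mathbf C\le C_{\max}$.*

In particular, the original bound holds for a fixed $r\ge2$ and a fixed source with at least two possible symbols, provided that $m=\Omega(\log^3 n)$. The proof, given in the Appendix, keeps the union bound of [4] and uses an inequality of Zubkov and Serov [7] in place of the normal approximation.

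## Appendix

**Proof of Theorem 2** For a fixed set of $r$ rows, the number $Z$ of clean columns is binomial with parameters $m$ and $P$. Let $\Phi$ be the standard normal distribution function. The inequality of [7], which goes back to Alfers and Dinges, states that for every integer $j$ with $mP<j<m$,

$$\mathsf{Pr}\{Z>j\}\le1-\Phi\left(\sqrt{2mD(j/m)}\right),\qquad D(y)=y\log\frac yP+(1-y)\log\frac{1-y}{1-P}.$$

For $P<y<1$ we have

$$D(y)=\int_P^y\frac{y-u}{u(1-u)}\,du\ge\frac{(y-P)^2}{2y(1-P)}.$$

Given $t>0$, put $j=\lceil mP+t\rceil$, $d=j-mP\ge t$ and $x=t/\sqrt{\sigma^2+t}$. If $j\ge m$, then $\mathsf{Pr}\{Z>j\}=0$. Otherwise

$$2mD(j/m)\ge\frac{d^2}{j(1-P)}\ge\frac{d^2}{\sigma^2+d}\ge x^2.$$

In either case $\mathsf{Pr}\{Z>j\}\le1-\Phi(x)\le e^{-x^2/2}/x$. There are at most $e^F$ sets of $r$ rows, so

$$\mathsf{Pr}\{\mathbf C>mP+t+1\}\le\frac{e^{F-x^2/2}}{x}.\tag{1}$$

For the first claim, take $t=\sigma\sqrt{2F}+2F$. Then $t^2\ge2F(\sigma^2+t)$, so $x^2\ge2F$ and the right side of (1) is at most $1/\sqrt{2F}$. Moreover, $mP+t+1\le C_{\max}+3F$ once $F\ge1$.

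For the second claim, take $t=\sigma\sqrt{2F}-1$, so that $mP+t+1=C_{\max}$. The hypothesis gives $t>0$ for large $n$, and $\sqrt F/\sigma=O(1/F)$. Hence

$$x^2=\frac{t^2/\sigma^2}{1+t/\sigma^2}=\frac{2F-O(1/F)}{1+O(1/F)}=2F-O(1),$$

and the right side of (1) is $O(1/\sqrt F)$. □
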